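\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,parskip}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\done}{\hfill$\square$}

\title{\bf Rate-optimal coincidence test for sparse changes in variance
in independent $\alpha$-mixing panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many panels can be searched for a common change in variance. We observe $N$ independent panels of length $T$. Their errors are strictly stationary, with bounded moments of order $4+2\lambda$ and $\alpha$-mixing coefficients $O(h^{-\beta})$, $\beta>1+2/\lambda$. At an unknown date away from the ends of the sample, at least $m$ panels change their log scale by at least $\theta$, in either direction, and the others do not change. For large $T$ and $2\le m\le\min(N,T^{2\beta}\sqrt N)$, we prove that the minimax detection boundary is, up to constants,
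\[
T\min(\theta^2,1)\asymp\log\Big(1+\frac{\sqrt N}{m}\Big)
+\frac{N}{mT^\beta}\Big\{\Big(1+\frac{N}{m^2T^\beta}\Big)^{1/(m-1)}-1\Big\}.
\]
The second term comes from stationary panels that imitate a change, and whose apparent dates coincide by chance. For fixed $m\ge1$ and $\theta>0$, the critical number of panels is $T^{\beta+1-1/m}$. Beyond it every test fails, even for one fixed and known stochastic volatility law. For $2\le m\le\sqrt N$, the boundary is attained by a test that dates each panel separately and then looks for coinciding dates. Its level is guaranteed in finite samples under stationarity and independence across panels alone. In this range, the same boundary decides whether the change-point can be located.
\end{abstract}

\section{Introduction}

A change-point test asks whether the law of a sequence stays the same throughout the sample. In panel data the question concerns many series at once, and the change of interest is common: one event affects several units on the same date. For changes in variance, the affected units may be few, and some may become more volatile while others become calmer.

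Yang, Xu, Shi and Li (2026) studied this problem for $N$ independent panels of length $T$ with polynomially $\alpha$-mixing errors. They modified the cumulative sum (CUSUM) test of Li et al.\ (2015) to gain power against sparse changes. Their theory assumes $N/T\to0$, and they left the case $N>T$ open. Two questions follow. How small a sparse change can any test detect in their model? How large can $N$ be before detection becomes impossible?

We answer both questions, with upper and lower bounds that match up to constants under the conditions of Section 3. The answer depends on an effect that independent Gaussian errors do not show. A stationary series with mixing coefficients of order $h^{-\beta}$ can, with probability of order $T^{-\beta}$, enter a calm spell that outlasts the sample. Such a series looks exactly like one with a change-point. Thus about $NT^{-\beta}$ panels may display false changes, and when $N\gg T^\beta$ no single panel is convincing.

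Stationarity, however, spreads the false dates uniformly, while the true dates agree. A change of size $\theta\le1$ can be dated to within about $\theta^{-2}$ observations, which divides the sample into about $K=T\theta^2$ cells. For fixed $m$, chance puts $m$ false dates in one cell when $(NT^{-\beta})^m$ reaches $K^{m-1}$, as in the birthday problem. Taking $K\asymp T$ suggests the critical number
\[
N\asymp T^{\beta+1-1/m}.
\]
Corollary 3.1 proves this, and Theorem 3.3 gives the boundary when $m$ and $\theta$ vary with the sample size.

There is a large literature on common changes in panels; see Bai (2010), Horv\'ath and Hu\v{s}kov\'a (2012), Jirak (2015) and Cho (2016). Detection boundaries for sparse Gaussian mean changes were obtained by Chan and Walther (2015), Enikeeva and Harchaoui (2019), Liu, Gao and Samworth (2021) and Xiang and Gao (2024). The first term of our boundary is the familiar one from that theory. Moen (2024) found minimax rates for variance and covariance changes in independent sub-Gaussian observations. Closest to our setting, Li, Chen, Wang and Yu (2023) treated mean changes with heavy tails, and recovered sub-Gaussian rates for changes away from the ends of the sample. Both they and Liu et al.\ also considered forms of temporal dependence. Recent procedures for dependent data include those of Wang et al.\ (2026) and Bastian et al.\ (2026). To our knowledge, the second term of the boundary and the exponent $\beta+1-1/m$ are new.

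Our test combines several existing ideas: moving windows (Eichinger and Kirch, 2018), comparison of empirical distributions (Carlstein, 1988), mixture products across sequences (Siegmund, Yakir and Zhang, 2011), and averaging of statistics with null mean one (Vovk and Wang, 2021). Walter, Wright and Nobel (2015) used stationarity, through cyclic shifts, to tell recurrent from sporadic aberrations in genomic data. Our lower bounds use the second moment method (Baraud, 2002; Ingster and Suslina, 2003) and a volatility process of the error-duration type of Parke (1999). The confusion between persistence and breaks is well known; see Diebold and Inoue (2001).

Section 2 describes the model and constructs the tests. Section 3 gives the assumptions and results, and Section 4 discusses their limits. All proofs are in Appendix A.

\section{Panel Variance Change-Point Model and Test Construction}

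\subsection{Variance Change-Point Test of Yang et al.\ (2026)}

Yang et al.\ (2026) considered the model
\begin{equation}\label{model}
X_{i,t}=\mu_i+(\sigma_i+\delta_iI(t>t^*))e_{i,t},\qquad 1\le i\le N,\ 1\le t\le T,
\end{equation}
where $\mu_i$, $\sigma_i>0$, $\delta_i>-\sigma_i$ and $t^*$ are unknown. Their statistic $T_U$ is the normalized maximal CUSUM of the pooled squares $\sum_i(X_{i,t}-\overline X_i)^2$. Its leading drift is proportional to $\sum_i\{(\sigma_i+\delta_i)^2-\sigma_i^2\}$, so increases and decreases can cancel. If $\sigma_i=1$ and $m$ panels have the same change $\delta\in(0,1/2]$, their Theorem 3.3 requires $N=o(T)$ and $T\delta^2\gg N/m^2$.

\subsection{A Test Based on Coinciding Dates}

\subsubsection{Modeling framework}

\textit{Definition 2.1 (Mixing coefficients).} For a strictly stationary sequence $\{e_t,t\in\mathbb Z\}$ and $h\ge1$, let $\alpha(h)$ be the supremum of $|P(G\cap G')-P(G)P(G')|$ over $G\in\sigma(e_t,t\le0)$ and $G'\in\sigma(e_t,t\ge h)$.

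We keep model \eqref{model}. Let $\theta_i=\log(1+\delta_i/\sigma_i)$ be the change in log scale, and let $\cI=\{i:\theta_i\ne0\}$. Fix a known $\eps\in(0,1/2)$. For $1\le m\le N$ and $\theta>0$, the hypotheses are
\begin{align*}
H_0&:\ \cI=\emptyset,\\
H_1(m,\theta)&:\ |\cI|\ge m,\quad |\theta_i|\ge\theta\text{ for all }i\in\cI,\quad \eps T\le t^*\le(1-\eps)T.
\end{align*}

\subsubsection{Test construction}

Choose a power of two $r$ with $8\le r\le\eps T/8$, and set
\[
n=\lfloor\eps T/(8r)\rfloor,\qquad B=\lfloor T/n\rfloor,\qquad K=2r+1.
\]
For $1\le l\le B$, block $l$ consists of the times $(l-1)n<t\le ln$. Let $W_{i,l}$ be the sample variance, with divisor $n$, of panel $i$ in block $l$.

\textit{Step 1: screen each panel.} A position $j$ with $r\le j\le B-r$ is a \emph{crossing} of panel $i$ if
\begin{equation}\label{cross}
\max_{w\in\mathbb R}\Big|\sum_{l=j-r+1}^{j}I(W_{i,l}\le w)-\sum_{l=j+1}^{j+r}I(W_{i,l}\le w)\Big|\ge\frac{3r}4.
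\end{equation}
A crossing $j$ with $5r\le j\le B-2r$ is an \emph{onset} if none of $j-4r,\ldots,j-1$ is a crossing.

\textit{Step 2: date each onset.} For an onset $j$, let $u^-$ and $u^+$ be the lower medians of $W_{i,l}$ over $j-2r<l\le j-r$ and over $j+r<l\le j+2r$. Call block $l$ \emph{early} if $|W_{i,l}-u^-|\le|W_{i,l}-u^+|$, and \emph{late} otherwise. Place an \emph{alarm} at the smallest $k\in\{j-r,\ldots,j+r\}$ that minimizes
\begin{equation}\label{cost}
\#\{j-r<l\le k:\ l\text{ is late}\}+\#\{k<l\le j+r:\ l\text{ is early}\}.
\end{equation}
Onsets of one panel are more than $4r$ apart, so its alarms are more than $2r$ apart.

\textit{Step 3: pool the dates.} Let $q_d$ be proportional to $(1+|d|)^{-2}$ for $|d|\le r$ and zero otherwise, with $\sum_dq_d=1$. Set $Q_i(j)=q_{k-j}$ if panel $i$ has an alarm $k$ with $|k-j|\le r$, and $Q_i(j)=1/K$ if it has none. For $0<z\le r$ and $j\in\cJ=\{7r,\ldots,B-4r\}$, define
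\begin{equation}\label{TC}
F_i(j)=1+z\Big(Q_i(j)-\frac1K\Big),\qquad
\Lambda(j)=\prod_{i=1}^NF_i(j),\qquad
T_C=\frac1{|\cJ|}\sum_{j\in\cJ}\Lambda(j).
\end{equation}
At level $a$, the \emph{coincidence test} rejects $H_0$ if $T_C\ge1/a$. The change-point is estimated by $\hat t=n\hat\jmath$, where $\hat\jmath$ maximizes $\Lambda(j)$. No long-run variance is estimated.

To avoid choosing $r$ and $z$, let $T_A$ be the average of $T_C$ over all permitted $r$ and all $z=2^k\in[1/N,r]$, $k\in\mathbb Z$. The \emph{adaptive test} rejects if $T_A\ge1/a$.

When $m$ is much larger than $\sqrt N$, the changes can be too small to date in a single panel, and we use a different statistic. Take blocks of length $n=\lfloor\eps T/3\rfloor$, with $B=\lfloor T/n\rfloor$. For $\tau>0$, put
\[
Z_{i,l}=\exp\{-\tau^2(\log W_{i,l+2}-\log W_{i,l})^2/2\},
\]
with $Z_{i,l}=0$ if either sample variance is zero. The \emph{dense test} rejects if
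\begin{equation}\label{TD}
T_D=\max_{1\le l\le B-2}\sum_{i=1}^N(Z_{i,1}-Z_{i,l})\ge\sqrt{2N\log(B/a)}.
\end{equation}

\subsubsection{Power comparison}

Fix $m\ge2$, and let $N=T^\gamma$ and $\theta\le1/3$. The table gives the order that $T\theta^2$ must exceed. The middle column is the guarantee of Yang et al.\ for equal increases. The last column follows from Theorem 3.3 below and allows either sign.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Number of panels & Guarantee for pooled CUSUM & Minimax boundary\\
\hline
$0<\gamma<1$ & $T^\gamma$ & $\log T$\\
$1\le\gamma\le\beta$ & not covered & $\log T$\\
$\beta<\gamma<\beta+1-1/m$ & not covered & $T^{m(\gamma-\beta)/(m-1)}$\\
$\gamma>\beta+1-1/m$ & not covered & detection impossible\\
\hline
\end{tabular}
\end{center}

\section{Model Assumptions and Theoretical Results}

Fix $\lambda>0$, $\beta>1+2/\lambda$, $A>0$ and $M>E|\xi|^{4+2\lambda}$, where $\xi\sim N(0,1)$. We use the following assumptions.
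\begin{itemize}
\item[(A1)] The sequences $\{e_{i,t},t\in\mathbb Z\}$, $1\le i\le N$, are strictly stationary and mutually independent.
\item[(A2)] For every $i$, $Ee_{i,0}=0$, $Ee_{i,0}^2=1$ and $E|e_{i,0}|^{4+2\lambda}\le M$.
\item[(A3)] The mixing coefficients satisfy $\alpha_i(h)\le Ah^{-\beta}$ for all $i$ and $h\ge1$.
\end{itemize}

\textbf{Remark 3.1.} Together, these are assumption (A1) of Yang et al.\ (2026) with its constants named. The error laws may differ across panels. The lower limit on $M$ makes the class contain the normal law and laws close to it, and is needed only for the lower bounds.

Let $\cR(m,\theta)$ be the infimum, over all tests, of the largest type I error under $H_0$ plus the largest type II error under $H_1(m,\theta)$. Both are taken over models satisfying (A1)--(A3). Write
\begin{equation}\label{rate}
\vartheta=\min(\theta,1),\qquad L=\log\Big(1+\frac{\sqrt N}m\Big),\qquad x=\frac N{m^2T^\beta},
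\end{equation}
and, for $m\ge2$,
\begin{equation}\label{kappa}
\kappa=(m-1)x\{(1+x)^{1/(m-1)}-1\}.
\end{equation}
The positive constants $c,C,D,T_0$ depend only on $\lambda,\beta,A,M,\eps$ and the error probability $\eta$.

We begin with the null hypothesis.

\textbf{Theorem 3.1.} Assume only (A1) and $H_0$. For all $N$, $T$ and tuning values for which they are defined, the coincidence, adaptive and dense tests each reject with probability at most $a$.

Next we consider the coincidence test under the alternative.

\textbf{Theorem 3.2.} Assume (A1)--(A3) and $H_1(m,\theta)$ with $2\le m\le N$. For every $\eta\in(0,1/2)$ there are $c,C,D$ such that the following hold for all $a\in(0,1)$.
\begin{itemize}
\item[(i)] Let $r$ be a power of two, put $y=(K/a)^{1/m}-1$, and suppose that
\begin{equation}\label{tune}
C\{L+(1+\kappa)/a\}\le r\le cT\vartheta^2,\qquad Dy\le z\le2Dy.
\end{equation}
Then $r$ and $z$ are permitted values, and
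\[
P\big(T_C\ge1/a\ \text{ and }\ |\hat t-t^*|\le CT/r\big)\ge1-\eta.
\]
\item[(ii)] If $T\vartheta^2\ge C\{L+a^{-1}(1+\kappa)\log^2(NT)\}$, then $P(T_A\ge1/a)\ge1-\eta$.
\end{itemize}

Our main result identifies the detection boundary.

\textbf{Theorem 3.3.} Assume (A1)--(A3). For every $\eta\in(0,1/2)$ there are $c,C,T_0$ such that the following hold for all $T\ge T_0$, $N\ge1$ and $\theta>0$.
\begin{itemize}
\item[(i)] If $2\le m\le\min(N,T^{2\beta}\sqrt N)$ and $T\vartheta^2\ge C(L+\kappa)$, then $\cR(m,\theta)\le\eta$. This is achieved by a suitably tuned $T_C$ or $T_D$, and by $T_C$ if $m\le\sqrt N$.
\item[(ii)] If $2\le m\le N$ and $T\vartheta^2\le c(L+\kappa)$, then $\cR(m,\theta)\ge1-\eta$. Moreover, every estimator $\tilde t$ satisfies
\[
\sup_{H_1(m,\theta)}P\{|\tilde t-t^*|\ge(1-2\eps)T/6\}\ge1/2-\eta.
\]
\item[(iii)] Let $m=1$. If $N\le cT^\beta$ and $T\vartheta^2\ge CL$, then $\cR(1,\theta)\le\eta$. If $N\ge CT^\beta$ or $T\vartheta^2\le cL$, then $\cR(1,\theta)\ge1-\eta$.
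\end{itemize}

The term $\kappa$ is forced by the following stochastic volatility process. Independently at each integer time, a Poisson$(\nu)$ number of calm spells begin. Their lengths are independent, and each is at least $k$ with probability $k^{-\beta-1}$, $k=1,2,\ldots$. Let $Y_t$ count the spells covering time $t$, and set
\begin{equation}\label{spell}
e_t=v^{-1/2}\exp(-\theta Y_t)\,\xi_t,\qquad v=E\exp(-2\theta Y_0),
\end{equation}
where the $\xi_t$ are i.i.d.\ $N(0,1)$ and independent of the spells. For a small constant $\nu$, this process satisfies (A2) and (A3); see Lemma A.7. Its law does not involve $N$, $T$ or $m$.

\textbf{Corollary 3.1.} Assume (A1)--(A3), fix $\theta>0$, and let $T\to\infty$ with $m\le N$. Put
\[
N_*=\begin{cases}T^{\beta+1-1/m}&\text{if $m\ge1$ is fixed},\\
m^2T^{\beta+1}/\log T&\text{if }m\ge\log T.\end{cases}
\]
If $N/N_*\to0$, then $\cR(m,\theta)\to0$. If $N/N_*\to\infty$, then $\cR(m,\theta)\to1$. The second conclusion remains true when it is known that $\mu_i=0$, $\sigma_i=1$ and every panel has the error law \eqref{spell}.

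\textbf{Remark 3.2.} Let $2\le m\le\sqrt N$. Above the boundary, the largest $r$ allowed by \eqref{tune} gives $|\hat t-t^*|\le C\vartheta^{-2}$ with probability at least $1-\eta$. Below it, Theorem 3.3(ii) forces an error of order $T$. Detection and dating therefore become possible at the same order of signal strength.

\textbf{Remark 3.3.} The gain beyond $m^2T^\beta$ panels is due to the common date. If each changed panel may have its own date in $[\eps T,(1-\eps)T]$, then the minimax sum of errors tends to one whenever $T\to\infty$ and $N/(m^2T^\beta)\to\infty$, for every $\theta$. This is Lemma A.7(ii).

\section{Conclusion and Discussion}

In the model of Yang et al.\ (2026), sparse variance changes of either sign can be detected with far more panels than periods. Under (A1)--(A3), and for fixed $m\ge2$, the Gaussian rate holds up to $T^\beta$ panels. Between $T^\beta$ and $T^{\beta+1-1/m}$ panels, detection relies on the agreement of dates and needs larger changes. Beyond that range it is impossible.

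Several limits should be kept in mind. Our upper bounds use independence across panels, a date away from the ends, and a lower bound on every nonzero change. The tests that attain the boundary up to constants are tuned with $m$ and the constants of the class. The adaptive test needs neither, but its guarantee loses a logarithmic factor. We have not proved a matching upper bound for $m>T^{2\beta}\sqrt N$, a range that is empty unless $N>T^{4\beta}$. Finally, the constants have not been optimized, and we make no claim about performance in moderate samples.

\appendix
\section{Proofs}

The values of $c$ and $C$ may change between lines. Write $j^*=\lfloor t^*/n\rfloor$. Blocks $l\le j^*$ precede the change, and blocks $l\ge j^*+2$ follow it. For the blocks of the coincidence test,
\begin{equation}\label{geom}
n\ge\frac{\eps T}{16r},\qquad |\cJ|\le B\le\frac{16r}\eps\le\frac{8K}\eps,\qquad 8r\le j^*\le B-8r.
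\end{equation}

\subsection{Lemmas for the upper bounds}

In Lemmas A.1--A.3 we fix one panel satisfying (A1)--(A3) and omit its index. Let $V_l$ be the sample variance of its errors in block $l$.

\textbf{Lemma A.1.} For any block length $n$, $E|V_l-1|\le Cn^{-1/2}$. A sum of $k$ indicators, each determined by the errors in a different block, has variance at most $Ck$.

\textit{Proof.} Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) gives
\[
|\operatorname{Cov}(e_0^s,e_h^s)|\le8\alpha(h)^{\lambda/(2+\lambda)}\|e_0^s\|_{2+\lambda}^2,\qquad s=1,2.
\]
These bounds are summable, so the block means of $e_t$ and $e_t^2$ have variances at most $C/n$. This proves the first claim. Indicators from blocks $l\ne l'$ have covariance at most $A|l-l'|^{-\beta}$ in absolute value, which proves the second. \done

The next bound is of Fuk--Nagaev type (see Rio, 2017, Chapter 6). We need its polynomial term without any logarithmic factor, and prove it directly.

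\textbf{Lemma A.2.} The probability that $V_1,\ldots,V_B$ has a crossing is at most
\[
p_0:=C(e^{-cr}+T^{-\beta}).
\]

\textit{Proof.} Fix a power of two $g\ge16(\beta+2)$. By enlarging $C$, we may assume $r\ge2g$. Let $\zeta_l=I(V_l\in\mathcal B)$ for a set $\mathcal B$ with $P(V_l\in\mathcal B)\le1/2$. We first show that
\begin{equation}\label{ld}
P\Big(\sum_{l=1}^r\zeta_l\ge\frac{5r}8\Big)\le C(e^{-cr}+T^{-\beta}).
\end{equation}
Split the $r$ blocks into $g$ consecutive groups of size $h=r/g$. Call a group heavy if its sum is at least $9h/16$, and let $p$ be the probability of this. Lemma A.1 and Chebyshev's inequality give $p\le C/r$.

For a second bound on $p$, let $U$ be a vector of indicators from blocks at or before $l-2$. The total variation distance between the law of $(U,\zeta_l)$ and the product of its two marginals is
\[
\sum_u|P(U=u,\zeta_l=1)-P(U=u)P(\zeta_l=1)|\le2\alpha(n),
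\]
as one sees by summing the positive and negative terms separately. By induction, the $h/2$ odd-numbered indicators of a group are within distance $h\alpha(n)$ of independence. The same holds for the even-numbered ones. In a heavy group one of these two averages is at least $9/16$, so Hoeffding's inequality gives $p\le2e^{-h/256}+2hAn^{-\beta}$. Combining the two bounds with \eqref{geom},
\begin{equation}\label{heavy}
p\le2e^{-cr}+C\min(r^{-1},r^{1+\beta}T^{-\beta})\le2e^{-cr}+CT^{-\beta/(\beta+2)}.
\end{equation}

On the event in \eqref{ld}, the fraction $f$ of heavy groups satisfies $f+9(1-f)/16\ge5/8$, so $f\ge1/7$. Hence some $g/16$ heavy groups have indices of the same parity. Such groups are at least $hn\ge cT$ observations apart. Repeated use of Definition 2.1 and a union bound show that the probability in \eqref{ld} is at most $2^g(p^{g/16}+CT^{-\beta})$. Since $g/16\ge\beta+2$, \eqref{heavy} proves \eqref{ld}.

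Now let $\bar w$ be a median of the law of $V_1$. At a crossing there is a $w$ such that one window has at least $3r/4$ values $\le w$ and the other has at least $3r/4$ values $>w$. Thus one window has at least $3r/4$ values in $\mathcal B$, where $\mathcal B=(-\infty,\bar w)$ if $w<\bar w$ and $\mathcal B=(\bar w,\infty)$ otherwise. Write this window as $(u,u+r]$ and round $u$ down to a multiple of $r/8$. The new window has at least $5r/8$ values in $\mathcal B$. There are two choices of $\mathcal B$ and at most $8B/r+1\le C$ rounded windows. Stationarity and \eqref{ld} finish the proof. \done

\textbf{Lemma A.3.} Suppose that the panel belongs to $\cI$ and $r\le cT\vartheta^2$, with $c$ small enough. There is an event $G$ with $P(G^c)\le C/r$ on which the panel has exactly one alarm. Its position $j^*+d$ satisfies
\[
P(G\cap\{|d|\ge h\})\le C/h,\qquad h\ge1.
\]

\textit{Proof.} Put $w_0=\sigma^2$, $w_1=(\sigma+\delta)^2$ and $\Delta=|w_1-w_0|$. Then $\Delta\ge\vartheta\max(w_0,w_1)/2$. Call block $l$ bad if $l\le j^*$ and $|W_l-w_0|>\Delta/5$, if $l\ge j^*+2$ and $|W_l-w_1|>\Delta/5$, or if $l=j^*+1$. In the first two cases $|V_l-1|>\vartheta/10$. By Lemma A.1 and \eqref{geom}, this has probability at most $1/32$ when $c$ is small.

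Let $G$ be the event that $V_1,\ldots,V_B$ has no crossing and that fewer than $r/4$ blocks in $(j^*-3r,j^*+2r]$ are bad. The expected number of these bad blocks is at most $5r/32+1$. Lemmas A.1 and A.2 give $P(G^c)\le p_0+C/r\le C/r$.

Work on $G$. Condition \eqref{cross} is invariant under a common rescaling, so all crossings of the observed panel lie in $(j^*-r,j^*+r]$. Taking $w=(w_0+w_1)/2$ shows that $j^*$ is a crossing. The first crossing therefore lies in $(j^*-r,j^*]$ and is the only onset. Its two median windows lie wholly before and wholly after the change, and each has fewer than $r/4$ bad blocks. Hence $|u^--w_0|\le\Delta/5$ and $|u^+-w_1|\le\Delta/5$. It follows that a block which is not bad is early if it precedes the change and late if it follows the change.

Compare \eqref{cost} at its minimizer $j^*+d$ and at $j^*$. At least half of the $|d|$ blocks between these positions must be bad. Also $|d|\le2r$. If $2^{k-1}<|d|\le2^k$, then at least a quarter of the $2^k$ blocks next to $j^*$ on one side are bad. By Lemma A.1 and Chebyshev's inequality, this has probability at most $C2^{-k}$. Sum over $2^k\ge h$. \done

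For $u>0$ and $k\ge1$, put $\ell_k(u)=k(u^{1/k}-1)$. This is nonincreasing in $k$ and at least $\log u$. Since $\kappa=x\ell_{m-1}(1+x)$,
\begin{equation}\label{kbounds}
x\log(1+x)\le\kappa\le x^2.
\end{equation}

\textbf{Lemma A.4.} Let $m\ge2$, $a\in(0,1)$, $C_1\ge1$ and $K\ge C_1(1+\kappa)/a$. Then
\[
(1+x)\,\ell_m(K/a)\le13K/\sqrt{C_1}.
\]

\textit{Proof.} First, $\ell_m(K/a)\le2\sqrt{K/a}\le2K/\sqrt{C_1}$. This settles the case $x\le1$.

For $x>1$, put $b=(1+x)^{1/(m-1)}$ and $\ell=(m-1)(b-1)$, so that $\kappa=x\ell$ and $\ell\ge\log2$. If $b\ge2$, then $\kappa\le mb^m$ and $\ell_m(\kappa)\le2mb\le8\ell$. If $b<2$, then $\kappa\le x^2\le b^{2m}$ and $\ell_m(\kappa)\le m(b^2-1)\le6\ell$. With $w=K/\kappa\ge C_1/a$, we obtain
\[
\ell_m(K/a)=(w/a)^{1/m}\ell_m(\kappa)+\ell_m(w/a)\le(8\ell+2)\sqrt{w/a}\le11\ell\sqrt{w/a}.
\]
Thus $x\ell_m(K/a)\le11K/\sqrt{aw}\le11K/\sqrt{C_1}$. Add the first bound. \done

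\subsection{Proofs of Theorems 3.1 and 3.2}

\textbf{Proof of Theorem 3.1.} For $6r\le k\le B-3r$, the indicator of an alarm at $k$ is one fixed function of $W_{i,k-6r+1},\ldots,W_{i,k+3r}$. In an unchanged panel, the probability $\pi_i$ of this alarm is therefore the same for all such $k$. Alarms at distinct positions within $r$ of $j\in\cJ$ are disjoint events. Hence
\begin{equation}\label{meanone}
EF_i(j)=1+z\pi_i\sum_{|d|\le r}(q_d-1/K)=1.
\end{equation}
Also $F_i(j)\ge1/2$, because $z\le r$. Independence gives $ET_C=ET_A=1$, and Markov's inequality proves the claim for these two tests.

For each $l$, the summands in \eqref{TD} are independent, lie in $[-1,1]$, and have mean zero by stationarity. Hoeffding's inequality and a union bound prove the claim for $T_D$. \done

\textbf{Proof of Theorem 3.2.} Put $\eta_1=\eta/4$ and $s=|\cI|\ge m$, and let $C_1$ be the constant on the left of \eqref{tune}. We choose $D\ge1$ first and $C_1$ afterwards. The constant $c$ is that of Lemma A.3, reduced if necessary so that $c\le\eps/8$.

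We have $my=\ell_m(K/a)$ and $N/m^2\le e^{2L}$. For large $C_1$, it follows that $Np_0\le Cm^2(1+x)$. Lemma A.4 then shows that, for any $D$, a large enough $C_1$ gives
\begin{equation}\label{small}
2Dy\le r,\qquad 8D^2Np_0\,y\le mK.
\end{equation}
In particular $r$ and $z$ are permitted. Put $u=\min(1,y)$. Since $my\ge\log K>1$, we have $mu\ge1$.

\textit{Unchanged panels.} For $i\notin\cI$, Lemma A.2 gives $K\pi_i\le p_0$. Write $F=F_i(j^*)$. As in \eqref{meanone},
\[
E(F-1)^2\le z^2p_0/K,\qquad E|F-1|\le2zp_0/K.
\]
Since $EF=1$ and $F\ge1/2$,
\[
E\frac1F=1+E\frac{(F-1)^2}F\le1+\min\{2E(F-1)^2,E|F-1|\}\le1+\frac{2p_0z\min(1,z)}K.
\]
By independence and \eqref{small}, the product of $1/F_i(j^*)$ over $i\notin\cI$ has mean at most $e^{mu}$. Therefore, with probability at least $1-\eta_1$,
\begin{equation}\label{nullpart}
\prod_{i\notin\cI}F_i(j^*)\ge\eta_1e^{-mu}.
\end{equation}

\textit{Changed panels.} We have $q_d\ge(1+|d|)^{-2}/3$ for $|d|\le r$, and always $1/(3K^2)\le Q_i(j^*)\le1$. For $i\in\cI$, Lemma A.3 thus gives
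\[
E\log\{1/Q_i(j^*)\}\le C+C(\log K)/r\le C.
\]
By Markov's inequality, there is a constant $c_1>0$ such that the geometric mean of $Q_i(j^*)$ over $\cI$ is at least $2c_1$ with probability at least $1-\eta_1$. Take $C_1\ge1/c_1$, so that $1/K\le c_1$. The geometric mean is superadditive, so on this event
\begin{equation}\label{altpart}
\prod_{i\in\cI}F_i(j^*)\ge(1-z/K+2c_1z)^s\ge(1+c_1Dy)^s.
\end{equation}

\textit{Rejection.} Let $c_1D\ge2e$. Using $y/(1+y)\ge u/2$ and Bernoulli's inequality,
\[
\frac{1+c_1Dy}{1+y}\ge1+\frac{c_1D-1}2u\ge\Big(\frac{c_1D}2\Big)^u.
\]
Since $su\ge mu\ge1$, \eqref{nullpart} and \eqref{altpart} imply
\begin{equation}\label{peak}
\Lambda(j^*)\ge\frac{\eta_1c_1D}{2e}(1+y)^s.
\end{equation}
Now fix $D$ so that $\eta_1c_1D/(2e)>(1+8/\eps)/\eta_1$. By \eqref{geom}, $j^*\in\cJ$ and $|\cJ|\le8K/\eps$. As $(1+y)^s\ge K/a$, \eqref{peak} gives $T_C\ge1/a$.

\textit{Location.} For an integer $h\ge2$, let $\cJ_h=\{j\in\cJ:|j-j^*|>h\}$, and put
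\[
\Gamma_j=\frac1s\sum_{i\in\cI}\ \sum_{k\text{ an alarm of }i}q_{k-j},\qquad
\Gamma=\sum_{j\in\cJ_h}\Gamma_j.
\]
Each panel has at most $C$ alarms, and $\sum_{|d|>h/2}q_d\le C/h$. So Lemma A.3 gives $E\Gamma\le C/r+C/h$. Choose the constants $h$ and $C_1$ so large that $\Gamma\le1/(2D)$ with probability at least $1-\eta_1$. On this event $z\Gamma\le y$.

By the arithmetic--geometric mean inequality, $\prod_{i\in\cI}F_i(j)\le(1+z\Gamma_j)^s$. The function $w\mapsto(1+zw)^s-1$ is superadditive on $[0,\infty)$. Hence, on the same event,
\[
\sum_{j\in\cJ_h}\prod_{i\in\cI}F_i(j)\le|\cJ|+(1+y)^s\le(1+8/\eps)(1+y)^s.
\]
Condition on the changed panels and use \eqref{meanone} for the others. By Markov's inequality, outside a further event of probability $\eta_1$,
\[
\sum_{j\in\cJ_h}\Lambda(j)\le\eta_1^{-1}(1+8/\eps)(1+y)^s.
\]
This is smaller than the right side of \eqref{peak}. Thus $|\hat\jmath-j^*|\le h$ and $|\hat t-t^*|\le(h+1)n\le CT/r$. The four exceptional events have total probability at most $\eta$, which proves (i).

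For (ii), note that $T_A$ averages $H\le C\log^2(NT)$ positive statistics. Apply (i) with $a/H$ in place of $a$. The hypothesis provides a power of two $r$ satisfying \eqref{tune}. Since $y\ge1/m\ge1/N$, the interval $[Dy,2Dy]$ contains one of the values $z$ used in $T_A$. For this pair, $T_C\ge H/a$ with probability at least $1-\eta$, and then $T_A\ge1/a$. \done

\subsection{Lemmas for the lower bounds}

Let $P_0$ be the law of an unchanged panel, and $P_t\ll P_0$ the law of a panel changed at $t$. Draw $\cI$ uniformly among the sets of size $m$, and draw $t^*$ independently from a prior. Let $\chi^2$ be the chi-squared divergence of the resulting mixture from $P_0^{\otimes N}$. Their total variation distance is at most $\sqrt{\chi^2}/2$. So if the mixture is supported on $H_1(m,\theta)$, then $\cR(m,\theta)\ge1-\sqrt{\chi^2}/2$.

\textbf{Lemma A.5.} Let $\rho(t,t')=E_0[(dP_t/dP_0)(dP_{t'}/dP_0)]$ be positive and finite, and let $t,t'$ be independent draws from the prior. Then
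\[
1+\chi^2\le E\Big\{1+\frac mN\big(\rho(t,t')-1\big)\Big\}^m.
\]

\textit{Proof.} Expanding the squared likelihood ratio gives $1+\chi^2=E\rho(t,t')^{|\cI\cap\cI'|}$, where $\cI'$ is an independent copy of $\cI$. The overlap is hypergeometric. By Theorem 4 of Hoeffding (1963), the mean of a convex function of it is at most the corresponding mean for a binomial$(m,m/N)$ variable. Apply this to $k\mapsto\rho(t,t')^k$. \done

The first bound is the standard Gaussian calculation.

\textbf{Lemma A.6.} Let $\theta\le1/8$ and $9T\theta^2\le uL$, where $0<u\le1$. For each admissible $t^*$, there is a mixture over $H_1(m,\theta)$ with that date for which $\chi^2\le\exp(8u^2)-1$, relative to i.i.d.\ $N(0,1)$ data.

\textit{Proof.} Use standard normal errors, $\mu_i=0$ and $\sigma_i=1$. Give each changed panel the new variance $1\pm b$, with independent fair signs, where $b=e^{2\theta}-1\le3\theta$. Both signs give $|\theta_i|\ge\theta$. With $k=T-t^*$ and $w=Tb^2$, Gaussian integration yields
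\[
\rho=\tfrac12\{(1-b^2)^{-k/2}+(1+b^2)^{-k/2}\}\le e^{wb^2}\cosh w\le e^{2\min(w,w^2)}.
\]
Hence $\rho-1\le8(e^w-1)^2$. Since $w\le uL$, convexity gives $e^w-1\le u\sqrt N/m$. Apply Lemma A.5. \done

The second bound accounts for chance coincidences. Let $\cT$ be the set of integers in either the first or the last third of $[\eps T,(1-\eps)T]$. For $T\ge T_0$, we have $|\cT|\ge cT$.

\textbf{Lemma A.7.} For a small constant $\nu\in(0,1)$, the process \eqref{spell} satisfies (A2) and (A3) for every $\theta>0$. Give all panels this error law, with $\mu_i=0$, $\sigma_i=1$, and $\theta_i=-\theta$ on $\cI$. Let $T\ge T_0$.
\begin{itemize}
\item[(i)] Let $t^*$ be uniform on $\cT$. If $m=1$, then $\chi^2\le C/x$. If $m\ge2$ and $1+T\vartheta^2\le c\kappa$, then
\[
\chi^2\le C\Big(\frac1x+\frac{1+T\vartheta^2}\kappa\Big).
\]
\item[(ii)] If the changed panels instead have independent dates, uniform on $\cT$, then $\chi^2\le e^{C/x}-1$.
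\end{itemize}

\textit{Proof.} \textit{The assumptions.} The process is strictly stationary, with mean zero and variance one. The count $Y_0$ is Poisson with mean at most $2\nu$, so $v\ge e^{-2\nu}$ and
\[
E|e_0|^{4+2\lambda}\le e^{2\nu(2+\lambda)}E|\xi|^{4+2\lambda}.
\]
A spell beginning at or before time $0$ reaches time $h$ with total probability at most $\nu\sum_{k>h}k^{-\beta-1}\le\nu h^{-\beta}$. Outside this event, $(e_t)_{t\ge h}$ equals the sequence built from the later spells alone, which is independent of the past. Thus $\alpha(h)\le2\nu h^{-\beta}$, and (A2) and (A3) hold for small $\nu$.

\textit{Reduction to one hidden date.} Call a spell long if it begins at a time $s+1$ with $1\le s\le T$ and has length at least $T$. Within the sample, it acts exactly as a change of log scale by $-\theta$ at date $s$. The number of long spells is Poisson with mean $\pi=\nu T^{-\beta}$. Given this number, their dates are independent and uniform on $\{1,\ldots,T\}$.

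We now give the observer extra information, which cannot decrease $\chi^2$. Reveal all spells that are not long. In an unchanged panel, report the number $k$ of long spells. If $k\ge1$, hide one of them at random and reveal the dates of the others. In a changed panel, report as $k$ the number of long spells plus one, and reveal all their dates. Given $k\ge1$, the revealed spells have the same law in both cases.

Let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,1)$ and $N(0,e^{-2\theta})$. Put
\[
f_s=\varphi_0^{\otimes s}\otimes\varphi_1^{\otimes(T-s)},\qquad \bar f=\frac1T\sum_{s=1}^Tf_s.
\]
Divide the panel by $v^{-1/2}$ and by the factors of the revealed spells. Given $k\ge1$, the result is independent of the revealed spells. It has density $\bar f$ in an unchanged panel and $f_t$ in a panel changed at $t$. The ratio of the Poisson probabilities of $k-1$ and $k$ is $k/\pi$. The likelihood ratio is therefore $(k/\pi)f_t/\bar f$, and
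\begin{equation}\label{rho}
\rho(t,t')=\frac{1+\pi}\pi\int\frac{f_tf_{t'}}{\bar f}.
\end{equation}

\textit{Precision of a date.} Put $n_0=\min(\lceil\theta^{-2}\rceil,\lceil\eps T\rceil)$ if $\theta\le1/8$, and $n_0=1$ otherwise. Then $K_0:=T/n_0\le C(1+T\vartheta^2)$. For $t\le t'$ in $\cT$, let $J=\{t-n_0+1,\ldots,t\}$ and $J'=\{t',\ldots,t'+n_0-1\}$. Both lie in $\{1,\ldots,T\}$. If $f_J$ and $f_{J'}$ are the averages of $f_s$ over these sets, then $K_0\bar f\ge(f_Jf_{J'})^{1/2}$. Jensen's inequality gives
\[
\int\frac{f_tf_{t'}}{\bar f}\le\frac{K_0}{n_0^2}\sum_{s\in J}\sum_{s'\in J'}\int\frac{f_tf_{t'}}{(f_sf_{s'})^{1/2}}.
\]
Each integral on the right factors as
\[
\Big(\int\varphi_0^{3/2}\varphi_1^{-1/2}\Big)^{t-s}
\Big(\int\sqrt{\varphi_0\varphi_1}\Big)^{t'-t}
\Big(\int\varphi_1^{3/2}\varphi_0^{-1/2}\Big)^{s'-t'}.
\]
The middle integral equals $(\cosh\theta)^{-1/2}\le e^{-c\vartheta^2}$. When $\theta>1/8$, the outer factors are absent. Otherwise the outer integrals equal $e^{\mp\theta/2}\{(3-e^{\pm2\theta})/2\}^{-1/2}\le e^{C\theta^2}$, and $n_0\theta^2\le2$. So the product is at most $Ce^{-c\vartheta^2|t-t'|}$. Either $n_0\vartheta^2\ge1/64$ or $|t-t'|/n_0\le1/\eps$. In both cases, \eqref{rho} yields
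\begin{equation}\label{rhobound}
\rho(t,t')\le C_2T^\beta K_0\,\omega(t,t'),\qquad \omega(t,t')=e^{-c|t-t'|/n_0},
\end{equation}
for a constant $C_2$. For independent uniform $t,t'\in\cT$, summing a geometric series gives $E\omega\le C/K_0$.

\textit{Coincidences.} Put $b=C_2K_0/(mx)$. By Lemma A.5, \eqref{rhobound} and convexity in $\omega\in[0,1]$,
\begin{equation}\label{chi}
\chi^2\le E(1+b\omega)^m-1\le\frac C{K_0}\{(1+b)^m-1\}\le\frac Cx(1+b)^{m-1}.
\end{equation}
This proves (i) for $m=1$. For $m\ge2$, put $u=C_2K_0/\kappa$, which is at most one by hypothesis. Then $b\le u\{(1+x)^{1/(m-1)}-1\}$, so convexity gives $(1+b)^{m-1}\le1+ux$. Substituting in \eqref{chi} completes (i).

For (ii), apply Lemma A.5 with the average of $P_t$ over $\cT$ as the law of a changed panel. By \eqref{rhobound}, the corresponding $\rho$ is at most $CT^\beta$. Hence $1+\chi^2\le\exp(Cm^2T^\beta/N)$. \done

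\subsection{Proofs of Theorem 3.3 and Corollary 3.1}

\textbf{Proof of Theorem 3.3.} (i) Use level $a=\eta/2$, and let $C_3\ge2$ be a large constant. If $L>1/C_3$, then $1+L+\kappa\le(1+C_3)(L+\kappa)$, and Theorems 3.1 and 3.2(i) prove the claim. This case includes $m\le\sqrt N$.

Suppose that $L\le1/C_3$. We use $T_D$ with $\tau=c_2\sqrt T$. Fix $i\in\cI$ and define
\[
\psi_l(w)=I(V_l>0)\exp(\mathrm i w\tau\log V_l),
\]
where $V_l$ is the sample variance of the errors of panel $i$ in block $l$. Blocks $1$, $3$ and $j^*$ precede the change, while block $j^*+2\le B$ follows it. Stationarity and the Gaussian characteristic function give
\[
E(Z_{i,1}-Z_{i,j^*})=\int(1-e^{2\mathrm iw\tau\theta_i})\,
E[\psi_3(w)\overline{\psi_1(w)}]\,\varphi_0(w)\,dw.
\]
Real variables bounded by one and separated by $n$ observations have covariance at most $4\alpha(n)$ in absolute value (Hall and Heyde, 1980, Theorem A.5). Hence the inner expectation differs from $|E\psi_1(w)|^2$ by at most $CT^{-\beta}$. For $|w|\le1$, Lemma A.1 gives
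\[
E|\psi_1(w)-1|\le(4+2\tau)E|V_1-1|\le1/2,
\]
provided $c_2$ is small and $T_0$ is large. Also $\int_{-1}^1(1-\cos bw)\varphi_0(w)\,dw\ge c\min(1,b^2)$ for all real $b$. With $u_i=\min(1,\sqrt T|\theta_i|)$, we obtain
\[
E(Z_{i,1}-Z_{i,j^*})\ge cu_i^2-CT^{-\beta}u_i.
\]
If $T\vartheta^2\ge C_3L$, then $u_i^2\ge C_3L$. Moreover $L\ge\sqrt N/(2m)\ge T^{-2\beta}/2$. For large $C_3$, the last expectation is therefore at least $cC_3\sqrt N/(4m)$. Unchanged panels contribute mean zero. The sum in \eqref{TD} at $l=j^*$ thus has mean at least $cC_3\sqrt N/4$ and variance at most $N$. Since $B\le6/\eps$, Chebyshev's inequality gives power at least $1-\eta/2$ for large $C_3$.

(ii) Let $\kappa_0\ge9$ be a large constant, and choose the constant $c$ of the theorem after it. We show that, for either choice of $\cT$, there is a mixture over $H_1(m,\theta)$ with dates in $\cT$ and $\chi^2\le\eta^2$.

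First suppose that $\kappa>\max(\kappa_0,L)$. Then $x\ge\sqrt{\kappa_0}$ by \eqref{kbounds}, and $(1+T\vartheta^2)/\kappa\le1/\kappa_0+2c$. Lemma A.7(i) gives the required mixture.

Now suppose that $\kappa\le\max(\kappa_0,L)$. If $L\le1$, then $\kappa\le x^2\le(e^L-1)^4\le9L$. So $\kappa\le\kappa_0L$ for every value of $L$, and $T\vartheta^2\le c(1+\kappa_0)L$. By \eqref{kbounds}, $\log(1+x)\le1+\kappa$. Therefore
\[
L\le\log2+\tfrac\beta2\log T+\tfrac12\log(1+x)\le CT+\tfrac12\max(\kappa_0,L),
\]
which gives $L\le(2C+\kappa_0)T$. For small $c$, it follows that $\theta\le1/8$, and Lemma A.6 gives the required mixture.

This proves $\cR(m,\theta)\ge1-\eta$. In each case, the mixtures for the two choices of $\cT$ are within total variation distance $\eta/2$ of the same null law. Under one of them, $\tilde t$ falls on the wrong side of $T/2$, or equals $T/2$, with probability at least $(1-\eta)/2$. Its error is then at least $(1-2\eps)T/6$.

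(iii) For the upper bound, choose a power of two $r\in[C_4L,2C_4L]$ with $C_4$ large, and reject if any panel has a crossing. Here $L\ge\log2$ and $N\le e^{2L}$. By Lemma A.2, the size is at most $C(e^{2L-cr}+NT^{-\beta})$. By Lemma A.3, the type II error is at most $C/r$. Their sum is at most $\eta$ under the stated conditions.

If $N\ge CT^\beta$, the lower bound follows from Lemma A.7(i). Otherwise $L/T$ is bounded by a constant. Then $T\vartheta^2\le cL$ with small $c$ forces $\theta\le1/8$, and Lemma A.6 applies. \done

\textbf{Proof of Corollary 3.1.} For $m=1$, use Theorem 3.3(iii) and Lemma A.7(i). For fixed $m\ge2$, we have $\kappa\asymp x^{m/(m-1)}$ when $x\ge1$. For $m\ge\log T$, we have $\kappa\asymp x\log(1+x)$ when $x\le T$, and \eqref{kbounds} holds for all $x$.

If $N/N_*\to0$, these relations give $\kappa=o(T)$ and $L=O(\log T)$. Theorems 3.1 and 3.2(i) then apply for every fixed $a$ and $\eta$ once $T$ is large. If $N/N_*\to\infty$, then $\kappa/T\to\infty$ and $x\to\infty$. Lemma A.7(i) gives $\chi^2\to0$, using only the fixed law \eqref{spell} with $\mu_i=0$ and $\sigma_i=1$. \done

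\section*{References}
{\small

Bai, J. (2010). Common breaks in means and variances for panel data. \textit{J. Econometrics} 157, 78--92.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \textit{Bernoulli} 8, 577--606.

Bastian, P., Tieplova, D., D\"ornemann, N. and Kutta, T. (2026). Change point detection and localization in high-dimensional time series. arXiv:2608.14344.

Carlstein, E. (1988). Nonparametric change-point estimation. \textit{Ann. Statist.} 16, 188--197.

Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. \textit{Ann. Statist.} 43, 1865--1895.

Cho, H. (2016). Change-point detection in panel data via double CUSUM statistic. \textit{Electron. J. Stat.} 10, 2000--2038.

Diebold, F. X. and Inoue, A. (2001). Long memory and regime switching. \textit{J. Econometrics} 105, 131--159.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. \textit{Bernoulli} 24, 526--564.

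Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. \textit{Ann. Statist.} 47, 2051--2079.

Hall, P. and Heyde, C. C. (1980). \textit{Martingale Limit Theory and Its Application}. Academic Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.

Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel data. \textit{J. Time Series Anal.} 33, 631--648.

Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jirak, M. (2015). Uniform change point tests in high dimension. \textit{Ann. Statist.} 43, 2451--2483.

Li, F., Tian, Z., Xiao, Y. and Chen, Z. (2015). Variance change-point detection in panel data models. \textit{Economics Letters} 126, 140--143.

Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.

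Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \textit{Ann. Statist.} 49, 1081--1112.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Parke, W. R. (1999). What is fractional integration? \textit{Rev. Econ. Stat.} 81, 632--638.

Rio, E. (2017). \textit{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Siegmund, D., Yakir, B. and Zhang, N. R. (2011). Detecting simultaneous variant intervals in aligned sequences. \textit{Ann. Appl. Stat.} 5, 645--668.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \textit{Ann. Statist.} 49, 1736--1754.

Walter, V., Wright, F. A. and Nobel, A. B. (2015). Consistent testing for recurrent genomic aberrations. \textit{Biometrika} 102, 783--796.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

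Xiang, D. and Gao, C. (2024). Sharp phase transitions in high-dimensional changepoint detection. arXiv:2403.11704.

Yang, W., Xu, Y., Shi, X. and Li, Q. (2026). Consistent and powerful CUSUM change-point test for panel data with changes in variance. arXiv:2603.12561.

}
\end{document}
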